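\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\kk}{\Bbbk}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Exact actuator thresholds for integrable and general solutions of the energy shaping matching conditions of generic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the local matching conditions of the energy shaping method, with gyroscopic forces, for simple Hamiltonian systems with $m$ actuators and $s$ degrees of underactuation. Let $N=(s-1)(s^2+s+6)/6$ and fix the actuation directions. First, we show that a generic analytic system has a stabilizing solution if $sm\geq N$. If $m\geq N$, it has one in the integrable class for which Grillo, Salomone and Zuccalli solve the potential equation by quadratures. Then, we show that both thresholds are exact for every $s$. Below either of them, a generic smooth system has no stabilizing solution of the corresponding class, unless the Hessian of its potential is already positive-definite on the unactuated directions. We apply the results to an inverted pendulum with five links and two actuators.
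\end{abstract}

\section{Introduction}

An underactuated simple Hamiltonian system on an $n$-dimensional manifold $Q$ is a triple $(\HH,h,W)$. Here $\HH$ is the kinetic energy of a Riemannian metric $g$, $h$ is a potential, and $W\subset T^*Q$ is the subbundle of control forces, of rank $m$ with $1\leq m<n$. The \emph{degree of underactuation} is $s=n-m$.

To stabilize a critical point $q_0$ of $h$, the energy shaping method looks for a new kinetic energy $\hat\HH$ and a new potential $\hat h$. In Chang's version \cite{chang}, which allows quadratic gyroscopic forces in the closed loop, they must satisfy the \emph{kinetic} and \emph{potential matching conditions} \cite{gsz}
\begin{equation}\label{mc}
\{\hat\HH,\HH\}(\sigma)=0,\qquad
(\mathrm d\hat h\circ\mathbb F\HH-\mathrm dh\circ\mathbb F\hat\HH)(\sigma)=0,
\qquad\forall\sigma\in\hat W,
\end{equation}
where $\hat W$ is the $\hat\HH$-orthogonal of $W$ and $\mathbb F$ is the fiber derivative. We call a solution near $q_0$ \emph{positive} if $\hat\HH$ is positive-definite and $\hat h$ has a nondegenerate minimum at $q_0$. Such a solution gives an explicit feedback for which $\hat\HH+\hat h$ is a Lyapunov function. We call a solution \emph{integrable} if the distribution $\hat W^\sharp=\mathbb F\HH(\hat W)$ is integrable.

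The existence of positive solutions is understood for linear systems \cite{zenkov,chang} and for $s=1$ \cite{chang,ghar}. Sufficient conditions for $s=2$ and $n\geq4$ were obtained in Reference \cite{ncl}. For general $s$, the equations have been counted \cite{chang,cop} and their formal integrability has been studied \cite{lewis,glm}. These works do not say how many actuators make the equations solvable.

Integrable solutions were singled out by Grillo, Salomone and Zuccalli \cite{gsz}. They showed that, given a solution of the kinetic equation with $\hat W^\sharp$ integrable, a compatible $\hat h$ is found by quadratures whenever it exists. For $s=1$ they also solved the kinetic equation. For $s\geq2$, it remained unknown which systems have the solutions that their procedure requires.

We answer both questions for generic systems and for all $s$ and $m$. Let
\[
N:=\binom{s+1}{3}+s-1=\frac{(s-1)(s^2+s+6)}{6},
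\]
and fix $W$. We prove the following.
\begin{itemize}
\item Let $W$ be analytic. A generic analytic pair $(\HH,h)$ has a positive integrable solution if $m\geq N$, and a positive solution if $sm\geq N$ (Theorem \ref{yes}).
\item Let $W$ be smooth, and consider a generic smooth pair for which the Hessian of $h$ at $q_0$ is not positive-definite on the annihilator $W^\circ$. It has no positive integrable solution if $m<N$, and no positive solution at all if $sm<N$ (Theorem \ref{no}).
\end{itemize}
The least admissible values of $m$ are therefore
\[
\begin{array}{l|cccccccc}
s&1&2&3&4&5&6&7&8\\\hline
\text{integrable solutions}&1&2&6&13&24&40&62&91\\
\text{general solutions}&1&1&2&4&5&7&9&12
\end{array}
\]

These are the values at which there are as many unknowns as equations. That count alone proves neither statement. Near the threshold the equations can be characteristic in every direction, and the potential equation degenerates at $q_0$. Below the threshold, $(\hat\HH,\hat h)=(\HH,h)$ still solves \eqref{mc}, so one must control all the degenerate solutions of a nonlinear overdetermined system. The closest non-existence result we know is that of Kruglikov and Matveev \cite{km} on Killing tensors of generic metrics, which covers the linear equation obtained for $m=0$.

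In Section \S\ref{sec2} we change the unknowns and linearize the equations. Section \S\ref{sec3} contains the existence results, including a criterion that involves only the linearized system. Section \S\ref{sec4} contains the non-existence result. In Section \S\ref{sec5} we combine them and treat an example.

\bigskip

\textbf{Basic notation and definitions.} Everything is local, and coordinates $q$ are centered at $q_0=0$. A property holds for a \emph{generic} pair $(\HH,h)$ if there is a nonzero polynomial, on the space of jets of some finite order at $0$ of pairs with $\mathrm dh(0)=0$, such that the property holds whenever the polynomial does not vanish.

We write $S$ for the Hessian of $h$ at $0$ and $A:=W_0^\sharp$. Thus $T_0Q$ is the $g$-orthogonal sum of $W_0^\circ$ and $A$. The \emph{coupling rank} is the rank of $S$ on $W_0^\circ\times A$. The system is \emph{linearly controllable} if no proper $g^{-1}S$-invariant subspace contains $A$.

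Repeated indices are summed, with $\mu,\nu=1,\dots,s$ and $a,c,d=1,\dots,m$. We use auxiliary variables $x=(x^1,\dots,x^s)$, and $R_k$ is the space of forms of degree $k$ in $x$. A family $Z_\mu$ is identified with $Z=x^\mu Z_\mu$, and a symmetric matrix $f_{\mu\nu}$ with the quadric $f=f_{\mu\nu}x^\mu x^\nu$. Derivatives do not act on $x$. We fix a frame $Y_\mu$ of $W^\circ$, analytic if $W$ is.

\section{Changing the unknowns}\label{sec2}

\subsection{A version in terms of vector fields}

The next lemma is a form of the reduction in \cite[\S2]{gsz}. Similar unknowns appear in the $\lambda$-equations of \cite{akw}.

\begin{lemma}\label{vf}
A positive solution of \eqref{mc} exists if and only if there are vector fields $X_\mu$, with $\kappa_{\mu\nu}:=g(X_\mu,Y_\nu)$ symmetric and positive-definite, and a function $\hat h$ with a nondegenerate minimum at $0$, such that
\begin{equation}\label{KP}
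\cK:=X\kappa-(\mathcal L_Yg)(X,X)=0,\qquad \cP:=X\hat h-Yh=0 .
\end{equation}
Under this correspondence, the $X_\mu$ span $\hat W^\sharp$.
\end{lemma}

\begin{proof}
Given $\hat\HH$, the forms $\sigma_\mu:=\mathbb F\hat\HH^{-1}(Y_\mu)$ span $\hat W$. Put $X_\mu:=\sigma_\mu^\sharp$. Then $\kappa$ is the matrix of $2\hat\HH|_{\hat W}$. Conversely, given $X$, the forms $\sigma_\mu:=g(X_\mu,\cdot)$ span a complement $\hat W$ of $W$. Define $\hat\HH$ as the orthogonal sum of $\kappa/2$ on $\hat W$ and any positive-definite form on $W$. Then again $\mathbb F\hat\HH(\sigma)=Y$.

In both cases the potential condition reads $\cP=0$. For fixed $x$, the function $\hat\HH(p)-\langle p,Y\rangle+\kappa/2=\hat\HH(p-\sigma)$ has zero differential along the graph of $\sigma$. So the derivative of $\hat\HH$ at $\sigma$ along the geodesic flow equals that of $\langle p,Y\rangle-\kappa/2$, which is $-\cK/2$.
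\end{proof}

\subsection{The linearized equations}

We parametrize $X$ redundantly. Let $y^1,\dots,y^m$ be functions whose differentials are independent on $A$, and put $\lambda^a:=Xy^a$. Then $X$ is determined by $\kappa$, $\mathrm dy$ and $\lambda$. Hence \eqref{KP} is a first order system
\[
F(w):=(\cK,\cP)=0,\qquad w=(\kappa,\hat h,y,\lambda),
\]
with values in $R_3\oplus R_1$. By the Frobenius theorem, the integrable solutions are those which can be written with $\lambda=0$.

Let $e_a$ be the frame of $W^\sharp$ dual to the $\mathrm dy^a$. For a quadric $f$, define vector fields $f^\dagger_\mu$ by $g(f^\dagger_\mu,Y_\nu)=f_{\mu\nu}$ and $f^\dagger_\mu y^a=0$. Put
\begin{gather*}
B(Z):=Z\kappa-2(\mathcal L_Yg)(X,Z),\qquad B_a:=B(e_a),\qquad z_a:=e_a\hat h,\\
C_a:=XB_a+B(B_a^\dagger),\qquad \ell_a:=Xz_a+B_a^\dagger\hat h .
\end{gather*}
The functions $\ell_a$, $B_a$ and $C_a$ take values in $R_1$, $R_2$ and $R_3$, respectively.

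\begin{lemma}\label{lin}
The derivative of $F$ at $w$ in the direction
\begin{equation}\label{goh}
v=(f+\varphi^aB_a,\ \psi+\varphi^az_a,\ \varphi,\ l)
\end{equation}
is
\begin{equation}\label{DF}
\bigl(Xf+B(f^\dagger)+\varphi^aC_a+l^aB_a,\ \ X\psi+f^\dagger\hat h+\varphi^a\ell_a+l^az_a\bigr).
\end{equation}
\end{lemma}

\begin{proof}
A variation $(\delta\kappa,\delta\hat h,\varphi,l)$ gives $\delta X=(\delta\kappa)^\dagger+(l^a-X\varphi^a)e_a$. Also $\delta\cK=X\delta\kappa+B(\delta X)$ and $\delta\cP=X\delta\hat h+(\delta X)\hat h$. On substituting \eqref{goh}, the terms containing $X\varphi^a$ cancel.
\end{proof}

\begin{remark}
The substitution \eqref{goh} resembles Goh's transformation in singular optimal control \cite{goh}. Its effect is that $\varphi$ enters \eqref{DF} without derivatives, through coefficients that need not vanish at the equilibrium.
\end{remark}

\section{Solving the matching conditions with enough actuators}\label{sec3}

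In this section $g$, $h$ and $W$ are analytic.

\subsection{Approximate solutions}

A \emph{linear solution} consists of vectors $X_{0\mu}\in T_0Q$ and a positive-definite symmetric form $\hat S$ on $T_0Q$ such that $g(X_{0\mu},Y_\nu)$ is symmetric and positive-definite, and $\hat S(X_0,\cdot)=S(Y,\cdot)$. If $X(0)=X_0$ and $\hat h=\frac12\hat S(q,q)+O(|q|^3)$, then
\begin{equation}\label{ell}
z_a(0)=0,\qquad \ell_a(0)=S(Y,e_a).
\end{equation}

\begin{lemma}\label{approx}
Let $(X_0,\hat S)$ be a linear solution, and let the coupling rank be at least $s-1$. There is a polynomial $w=(\kappa,\hat h,y,0)$ of degree at most $3$ with
\[
X(0)=X_0,\qquad \hat h=\tfrac12\hat S(q,q)+O(|q|^3),\qquad F(w)=O(|q|^3),
\]
and with arbitrarily prescribed quadrics $B_a(0)$. The same $y$, $\hat h$ and $1$-jet of $\kappa$ can be used for all metrics with the same $1$-jet at $0$.
\end{lemma}

\begin{proof}
Take linear coordinates $(u^\mu,t^a)$ with $X_{0\mu}=\partial/\partial u^\mu$ and $A$ spanned by the $\partial/\partial t^a$. With subscripts denoting degrees in $q$, write
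\[
\kappa=\kappa_0+\kappa_1+\kappa_2+\kappa_3,\qquad y=t+y_2,\qquad\hat h=\hat h_2+\hat h_3 .
\]
The linear solution gives $\kappa_0$ and $\hat h_2$, and ensures $\cP=O(|q|^2)$.

The part of degree $k$ of $\cK$ is $X_0\kappa_{k+1}$ plus terms determined by $\kappa_0,\dots,\kappa_k$ and $y$. For $k=0$ it does not involve $y_2$. Now $X_0=x^\mu\partial/\partial u^\mu$ is the raising operator of an action of $\mathfrak{sl}_2$ on polynomials in $(x,u,t)$, with weight $\deg_x-\deg_u$. A raising operator of a finite-dimensional representation maps onto every space of positive weight. So, for $k\leq2$, we can cancel the part of degree $k$ of $\cK$ by choosing $\kappa_{k+1}$. (This is a classical property of the Killing equation; see \cite[\S3]{km}.)

First choose $\kappa_1$ in this way. Its derivatives with respect to $t^a$ remain free, and we use them to prescribe the $B_a(0)$. Next, the part of degree $2$ of $\cP$ is
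\[
X_0\psi+y_2^a\,\ell_a(0)+\cP_*,\qquad \psi:=\hat h_3-y_2^a\,\partial\hat h_2/\partial t^a,
\]
where $\cP_*$ is already determined and involves only the $1$-jet of $g$. By \eqref{ell}, the common kernel of the linear forms $\ell_a(0)$ has dimension at most one. If it is a line, one integration gives $\psi$ such that $X_0\psi+\cP_*$ vanishes for $x$ on that line. Otherwise take $\psi=0$. In both cases $y_2$ can be chosen to cancel the rest. Finally choose $\kappa_2$ and $\kappa_3$, which change $\cP$ only by $O(|q|^3)$.
\end{proof}

\subsection{A convergence condition}

Let $w$ satisfy $\kappa(0)>0$ and $\mathrm d\hat h(0)=0$. We call $w$ \emph{regular} if there is a hyperplane $\Pi\subset\mathbb R^s$ such that the map
\begin{equation}\label{reg}
\mathbb R^m\oplus R_1^m\ni(\varphi,l)\longmapsto\bigl(\varphi^aC_a(0)+l^aB_a(0),\ \varphi^a\ell_a(0)\bigr)\big|_\Pi
\end{equation}
is onto the pairs formed by a cubic and a linear form on $\Pi$. We call $w$ \emph{strongly regular} if this holds with $l=0$.

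\begin{proposition}\label{newton}
If $w_0$ is analytic and regular and $F(w_0)=O(|q|^3)$, then $F(w)=0$ has an analytic solution $w=w_0+O(|q|^3)$. If $w_0$ is strongly regular, $w$ can be taken with the same $\lambda$ as $w_0$.
\end{proposition}

\begin{proof}
We use Newton's method with loss of radius \cite{moser}, in majorant norms of the kind used in \cite{wag}. In the strongly regular case, set $l=0$ throughout.

Write $\Pi=\ker\alpha$. Since the $X_\mu(0)$ are independent, there are linear coordinates with $\mathrm dq^1(X(0))=\alpha$. For $0<\epsilon,\rho\leq1$ and $u=\sum u_Iq^I$, put
\[
\|u\|_\rho:=\sum_I|u_I|\,\frac{I!}{|I|!}\,\epsilon^{I_1}\rho^{|I|}.
\]
This is a Banach algebra norm, because $\binom{I+J}{I}\leq\binom{|I|+|J|}{|I|}$. A series converges near $0$ exactly when its norm is finite for some $\rho$. Let $\mathcal I$ denote integration in $q^1$ starting from $q^1=0$. Checking on monomials, we get
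\begin{equation}\label{est}
\|\mathcal I\|\leq\epsilon\rho,\qquad\|\partial_i\mathcal I\|\leq\epsilon\ \ (i>1),\qquad
\|\partial_iu\|_{\rho'}\leq\frac{\|u\|_\rho}{\epsilon(\rho-\rho')}\ \ (\text{all }i,\ \rho'<\rho).
\end{equation}

For $w=w_0+O(|q|^3)$, let $d(w,\rho)$ be the largest norm of a component of $(q,\ j^2w-j^2w(0))$. The coefficients of \eqref{DF} are analytic functions of $(q,j^2w)$. So, for small $d(w,\rho)$, they differ from their values at $0$ by $O(d(w,\rho))$ in norm, uniformly in $\epsilon$.

Substitute $(f,\psi)=\mathcal I\chi$ in \eqref{DF}. By \eqref{est}, the resulting operator on $(\chi,\varphi,l)$ differs by $O(\epsilon+d(w,\rho))$, in operator norm, from the constant matrix
\[
(\chi,\varphi,l)\longmapsto\alpha\chi+\bigl(\varphi^aC_a(0)+l^aB_a(0),\ \varphi^a\ell_a(0)\bigr).
\]
This matrix is surjective by regularity, and both operators preserve the series that are $O(|q|^3)$. Fix $\epsilon$ and $d_0$ small. If $d(w,\rho)\leq d_0$ and $F(w)=O(|q|^3)$, a Neumann series and \eqref{goh} give $v$ with
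\[
DF(w)\,v=-F(w),\qquad v=O(|q|^3),\qquad\|v\|_\rho\leq C\|F(w)\|_\rho .
\]

Put $\rho_k=\rho(1+2^{-k})/2$. Obtain $v_k$ from $w_k$ in this way at radius $\rho_k$, and set $w_{k+1}=w_k+v_k$. Since $F$ has order one, $F(w_{k+1})$ is a Taylor remainder of second order in $j^1v_k$. In particular it is again $O(|q|^3)$. Let $t_k:=C'4^k\rho^{-2}\|F(w_k)\|_{\rho_k}$. For a suitable constant $C'$, independent of $k$ and $\rho$, \eqref{est} gives
\[
\|j^2v_k\|_{\rho_{k+1}}\leq t_k,\qquad \|F(w_{k+1})\|_{\rho_{k+1}}\leq t_k\|F(w_k)\|_{\rho_k},
\]
as long as $d(w_k,\rho_k)+t_k\leq d_0$. Hence $t_{k+1}\leq4t_k^2$.

Since $F(w_0)=O(|q|^3)$, we have $t_0=O(\rho)$. Choose $\rho$ with $t_0\leq1/8$ and $d(w_0,\rho)+2t_0\leq d_0$. By induction $t_k\leq2^{-k}t_0$, and the iteration is defined for all $k$. So $j^2w_k$ converges at radius $\rho/2$, and the limit is the required solution.
\end{proof}

\subsection{The existence theorems}

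We shall use a theorem of Hochster and Laksov \cite{hl}: \emph{the products of $m$ generic quadrics in $k$ variables with all linear forms span a space of dimension $\min\{km,\binom{k+2}3\}$.} We apply it on $\Pi$, so that $k=s-1$.

\begin{theorem}\label{crit}
Let $(\HH,h,W)$ be analytic and linearly controllable, with coupling rank at least $s-1$. If $6m\geq s(s+1)$, it has an analytic positive solution.
\end{theorem}

\begin{proof}
A linear solution exists, as is known from \cite{zenkov,chang}. Indeed, by pole placement we can add to $g^{-1}S$ a map with values in $A$ so that the sum $M$ has distinct positive eigenvalues. Let $\langle\cdot,\cdot\rangle_M$ be an inner product making an eigenbasis orthonormal. Then $\hat S:=\langle\cdot,M\cdot\rangle_M$ and $\langle X_0,\cdot\rangle_M:=g(Y,\cdot)$ define a linear solution, because $g(Y,A)=0$.

Choose $\Pi$ so that the forms $S(Y,e_a)$ span its dual. Apply Lemma \ref{approx} with generic $B_a(0)$. Since $(s-1)m\geq\binom{s+1}3$, the terms $l^aB_a(0)$ give all cubics on $\Pi$. So $w$ is regular, and Proposition \ref{newton} and Lemma \ref{vf} apply.
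\end{proof}

To reach the thresholds we must also use the cubics $C_a$.

\begin{theorem}\label{yes}
Fix an analytic $W$. If $m\geq N$, a generic analytic pair $(\HH,h)$ has an analytic positive integrable solution. If $sm\geq N$, a generic analytic pair has an analytic positive solution.
\end{theorem}

\begin{proof}
Generic pairs are linearly controllable and have coupling rank $\min\{m,s\}$. If $m<s$, then $m\geq N$ is impossible, and $sm\geq N$ holds only for $(s,m)=(2,1)$ and $(3,2)$. These two cases are covered by Theorem \ref{crit}. So let $m\geq s$.

Consider the $3$-jets of pairs for which there is a regular (resp.\ strongly regular) polynomial $w$ of degree at most $3$, with $\lambda=0$, $F(w)=O(|q|^3)$ and $\operatorname{Hess}\hat h(0)>0$. They form a semialgebraic set, by the Tarski--Seidenberg theorem. The complement of a dense semialgebraic set lies in a proper algebraic subset. By Proposition \ref{newton}, it is therefore enough to prove that this set is dense.

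Start with a pair of coupling rank $s$. For large $\varpi$, choose $X_{0\mu}\in Y_\mu+A$ with $S(X_{0\mu},Y_\nu)=\varpi\delta_{\mu\nu}$. Define $\hat S$ by $\hat S(X_0,\cdot)=S(Y,\cdot)$, and as a large multiple of $g$ on $A\times A$. This is a linear solution. Fix any hyperplane $\Pi$ and let
\[
A_1:=\{e\in A:\ S(Y(x),e)=0\ \ \forall x\in\Pi\},\qquad\dim A_1=m-s+1 .
\]
The spaces $X_0(\Pi)$, $Y(\Pi)$ and $A_1$ are independent. In fact, $X_0(x)+Y(x')+e=0$ gives $x'=-x$ modulo $A$. Applying $S(Y(x),\cdot)$ then gives $\varpi|x|^2=S(Y(x),Y(x))$, so $x=0$.

Apply Lemma \ref{approx} with generic $B_a(0)$. The second component of \eqref{reg} is onto, and it vanishes when $\varphi^ae_a\in A_1$. Thus $w$ is strongly regular if the cubics $\varphi^aC_a(0)$, for $\varphi^ae_a\in A_1$, give all cubics on $\Pi$. It is regular if they do so modulo the terms $l^aB_a(0)$. The dimensions allow this when
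\[
m-s+1\geq\binom{s+1}3,\qquad\text{resp.}\qquad m-s+1\geq\binom{s+1}3-(s-1)m,
\]
that is, when $m\geq N$, resp.\ $sm\geq N$. It remains to put these cubics in general position.

Differentiating $\cK$ along $e_a$, we find
\[
C_a=e_a\cK+(\mathcal L_{e_a}\mathcal L_Yg)(X,X)-2X\bigl[(\mathcal L_Yg)(X,e_a)\bigr]+B\bigl(B_a^\dagger-[e_a,X]\bigr).
\]
Replace $g$ by $g+tg'$, where $g'$ has homogeneous quadratic coefficients, and adjust $w$ as in Lemma \ref{approx}. The $1$-jets of $\kappa$, $X$ and $e_a$ do not change, and $e_a\cK(0)$ remains zero. So $B_a(0)$ and $\ell_a(0)$ do not change, while $C_a(0)$ changes by
\begin{equation}\label{dC}
t\,\bigl[(\partial_{e_a}\partial_Yg')(X_0,X_0)-2(\partial_{X_0}\partial_Yg')(X_0,e_a)\bigr].
\end{equation}

Take linear coordinates $\upsilon^i$ on $Y(\Pi)$ and $\omega^j$ on $A_1$. Extend each of them to a linear function that vanishes on the other two of our three independent spaces. Let $g'=\sum\upsilon^i\omega^jg_{ij}'$, with constant symmetric tensors $g'_{ij}$. For $x\in\Pi$, the second term of \eqref{dC} vanishes. For the $j$-th basis vector of $A_1$, the first term is $\sum_i\upsilon^i(Y)\,g'_{ij}(X_0,X_0)$, which is an arbitrary cubic on $\Pi$.

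Hence, for suitable $g'$, the required surjectivity holds for large $t$. It is detected by a minor that is polynomial in $t$, so it also holds for all small $t\neq0$. This proves density.
\end{proof}

\section{Excluding solutions with too few actuators}\label{sec4}

We treat two cases together. In \emph{case G} we assume $sm<N$ and allow general solutions. In \emph{case I} we assume $m<N$ and allow only integrable ones. In both cases $s\geq2$. The numbers of equations and of unknowns are
\[
n_e:=\binom{s+2}3+s,\qquad n_u:=\binom{s+1}2+1+\begin{cases}sm&\text{in case G,}\\ m&\text{in case I.}\end{cases}
\]
So $n_e-n_u$ equals $N-sm$ or $N-m$, and is positive. We shall show that a solution with $\hat W^\sharp_0\neq W^\circ_0$ forces the data to satisfy a differential equation.

\subsection{Cubics with degenerate Hessian}

Over an algebraically closed field of characteristic zero, consider symmetric trilinear forms $T$ on a space of dimension $s-2$. Let $\mathcal D_r$ be the set of those for which the largest rank of a contraction $T(\beta,\cdot,\cdot)$ is $r$.

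\begin{lemma}\label{hess}
For $1\leq r\leq s-2$ we have $\dim\mathcal D_r\leq r\,(N/s-1)$.
\end{lemma}

\begin{proof}
The first step is the usual argument for spaces of matrices of bounded rank \cite{fl}. We can cover $\mathcal D_r$ by relatively open sets on each of which, for a fixed $r$-dimensional subspace $U$ and a fixed $\beta\in U$, the form $M:=T(\beta,\cdot,\cdot)|_U$ is nondegenerate. This is possible because a generic $\beta$ has $T(\beta,\beta,\beta)\neq0$, and so is not in the kernel $U'$ of $T(\beta,\cdot,\cdot)$.

For any vector $\beta'$, let $M_1$, $M_2$, $M_3$ be the blocks of $T(\beta',\cdot,\cdot)$ on $U\times U$, $U\times U'$, $U'\times U'$. As $T(\beta+t\beta',\cdot,\cdot)$ has rank at most $r$,
\[
tM_3=t^2M_2^{\top}(M+tM_1)^{-1}M_2 .
\]
So $M_3=0$ and $M_2^{\top}M^{-1}M_2=0$. Thus $T(U',U',\cdot)=0$, and for each $u\in U'$ the symmetric form $T(u,\cdot,\cdot)|_U$ has totally isotropic image with respect to $M^{-1}$.

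Isotropic $j$-planes depend on $j(r-j)-\binom{j+1}2$ parameters, and symmetric forms with a given image on $\binom{j+1}2$. So such forms depend on at most $r^2/4$ parameters. Put $k:=\dim U'=s-2-r$. Choosing first $U'$, then $T|_U$, and then these forms for a basis of $U'$, we obtain
\[
\dim\mathcal D_r\leq kr+\binom{r+2}3+\frac{kr^2}4=r\left[\frac{s(s-1)}6+\frac{k(8-s-k)}{12}\right].
\]
On the other hand,
\[
\frac Ns-1=\frac{s(s-1)}6+\frac{(s-3)(s+2)}{6s}.
\]
Recall that $0\leq k\leq s-3$. The required inequality is clear for $k=0$, and is an equality for $(s,k)=(4,1)$. In the other cases $s+k\geq6$, so $k(8-s-k)/12\leq k/6\leq(s-3)/6$.
\end{proof}

\subsection{A differential equation for the data}

Fix a coframe $(\vartheta^\mu,\theta^c)$ with $\theta^c$ spanning $W$ and $\vartheta^\mu(Y_\nu)=\delta^\mu_\nu$. Write
\[
\sigma_\mu=\kappa_{\mu\nu}\vartheta^\nu+\sigma_{\mu c}\theta^c,\qquad X=g^{-1}\sigma,\qquad
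\gamma_{\mu\nu}:=\sigma_\mu(X_\nu),\qquad\xi^c:=\theta^c(X).
\]
We have $(\mathcal L_Yg)(X,X)=Y\gamma+2\sigma([X,Y])$ and $\mathrm d\sigma(X,Y)=X\kappa-Y\gamma-\sigma([X,Y])$. Therefore
\begin{equation}\label{K2}
\cK=-X\kappa+Y\gamma+2\,\mathrm d\sigma(X,Y).
\end{equation}
The unknowns are now $\kappa_{\mu\nu}$, $\sigma_{\mu c}$ and $\hat h$. In case I we add the unknowns $y^a$ and the equations $Xy^a=0$.

Let $J$ be the product of $\det\kappa$, $\det\gamma$, the determinant of the map $f\mapsto\gamma f\kappa+\kappa f\gamma$ on symmetric matrices and, in case I, the determinant of $(\sigma,\mathrm dy)$. For a positive solution $J(0)\neq0$. The third factor is nonzero because $\gamma\otimes\kappa+\kappa\otimes\gamma$ is positive-definite.

Define vector fields $E^c$ by $\sigma_\mu(E^c)=\xi^c_\mu$, with $E^c$ in the span of the $Y_\mu$ in case G, and in the span of the $X_\mu$ in case I. The matrix $\theta^d(E^c)$ is zero in the first case and $\xi^d_\mu(\gamma^{-1})^{\mu\nu}\xi^c_\nu$ in the second. Hence
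\begin{equation}\label{sym}
\theta^d(E^c)=\theta^c(E^d).
\end{equation}
Put $\pi^c:=E^c\hat h$.

Finally, let $\kk$ be the field of fractions of $\mathbb R[[q]]$, with the derivations $\partial_i$, and replace $Y$, $\vartheta$ and $\theta$ by their Taylor series.

\begin{proposition}\label{elim}
In cases G and I, for each index $c_0$ there is a nonzero differential polynomial $\Phi_{c_0}$ over $\kk$, in the data $(g^{ij},h)$, with the following property. If data in $\kk$ admit a solution in $\kk$ with $J\pi^{c_0}\neq0$, then $\Phi_{c_0}$ vanishes on these data.
\end{proposition}

\begin{proof}
Form the ring of differential polynomials over $\kk$ in the data and the unknowns. Invert $J$ and $\pi^{c_0}$, and divide by the differential ideal of the equations. It suffices to show that some nonzero differential polynomial in the data becomes zero.

Suppose not. In characteristic zero, a differential ideal that is maximal among those avoiding a multiplicative set is prime \cite{kap}. So we obtain a differential field $\G$, generated over $\kk$ by data and a solution with $J\pi^{c_0}\neq0$, in which the data and all their derivatives are algebraically independent over $\kk$. We shall derive a contradiction.

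\medskip
\emph{Step 1: an upper bound on the number of relations.}
Let $\delta:\G\to\Omega$ be the universal derivation over $\kk$. The $\partial_i$ act on $\Omega$ and commute with $\delta$ \cite{john}. In the coframe $(\sigma,\theta)$, the entries of $g^{-1}$ are $\gamma$, $\xi$ and $g^{-1}(\theta^c,\theta^d)$. In case I, $X$ is determined by $\sigma$, $\gamma$ and $\mathrm dy$. So $\Omega$ is spanned by the derivatives of the components of the following generators, to which we assign weights:
\[
\begin{array}{ll}
\text{weight }0:&\tau_c:=x^\mu\,\delta\sigma_{\mu c},\ \text{ and }\delta\xi^c\text{ in case G};\\[2pt]
\text{weight }-1:&\delta\kappa,\ \ \tilde\gamma:=\delta\gamma-2(\delta\sigma)(X),\ \ \delta\bigl(g^{-1}(\theta^c,\theta^d)\bigr),\ \ \delta h,\ \ \delta\hat h,\\
&\text{and }\delta y^a\text{ in case I}.
\end{array}
\]
There are $n_d+n_u$ components, where $n_d=\binom{n+1}2+1$ is the number of data.

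Give each $\partial_i$ weight $1$, and let $\Omega_k$ be the $\G$-span of the terms of weight at most $k$. A \emph{relation} is a combination of terms of weight $k$ that lies in $\Omega_{k-1}$. Its \emph{symbol} is the linear form in the generators obtained by replacing each $\partial_i$ by an indeterminate $\zeta_i$. Let $\varrho$ be the rank over $\G(\zeta)$ of all symbols.

The graded module of $\Omega$ is a quotient of $\G[\zeta]^{n_d+n_u}$ in which all symbols vanish. Hence $\dim\Omega_k\leq(n_d+n_u-\varrho+o(1))\,k^n/n!$. The differentials of the derivatives of the data are independent, so $\dim\Omega_k\geq(n_d+o(1))\,k^n/n!$. Therefore
\begin{equation}\label{upper}
\varrho\leq n_u .
\end{equation}

\emph{Step 2: relations from the matching conditions.}
Let $Z_c$ be the basis of $\ker\sigma$ dual to the $\theta^c$. Since $\sigma_\mu(\delta X_\nu)=\tilde\gamma_{\mu\nu}+(\delta\sigma_\nu)(X_\mu)$, we have
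\begin{equation}\label{dX}
\delta\sigma\equiv\tau_c\theta^c,\qquad\delta X\equiv\tau_cE^c+\eta^cZ_c\pmod{\Omega_{-1}}.
\end{equation}
Here $\eta^c=\delta\xi^c$ in case G, and $\eta^cZ_cy^a=-X\delta y^a$ in case I.

Put $\alpha:=\zeta(X)$ and $\beta:=\zeta(Y)$, which are linear forms in $x$. At the level of symbols, the $\eta^c$ are arbitrary linear forms in case G. In case I they are $\alpha\varphi^c$, with arbitrary scalars $\varphi^c$, because the matrix $Z_cy^a$ is invertible.

Let $\Lambda(Z):=2\,\mathrm d\sigma(Z,Y)-Z\kappa$. From \eqref{K2},
\[
\delta\cK=X\delta\kappa+Y\tilde\gamma+\Lambda(\delta X)-2(\delta\sigma)([X,Y]).
\]
Introduce the quadrics $\Gamma^c:=\Lambda(E^c)-2\theta^c([X,Y])$. Then $\delta\cK=0$ and $\delta\cP=0$ give relations of weight $0$ with symbols
\begin{equation}\label{sy1}
\alpha\,\delta\kappa+\beta\,\tilde\gamma+\tau_c\Gamma^c+\eta^c\Lambda(Z_c),\qquad
\alpha\,\delta\hat h-\beta\,\delta h+\tau_c\pi^c+\eta^cZ_c\hat h .
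\end{equation}

As $\pi^{c_0}\neq0$, we have $\theta^{c_0}(X)\neq0$, while $\theta^{c_0}(Y)=0$. Since the $Y_\mu$ are independent and $s\geq2$, the forms $\alpha$ and $\beta$ are independent. Let $\Pi_\zeta$ be their common kernel, of dimension $s-2$.

Let $\G_0$ be the field generated over $\kk$ by the $\pi^c$ and the components of $X$, without their derivatives. Choose over $\G_0$ a basis $k^1,\dots,k^{m-1}$ of the solutions of $k_c\pi^c=0$. Write $\bar\Gamma^j=k^j_c\Gamma^c$, $\bar\eta^j=k^j_c\eta^c$ and $\bar\varphi^j=k^j_c\varphi^c$. Let $e$ be the codimension, among the cubics on $\Pi_\zeta$, of the span of the products of the $\bar\Gamma^j$ with linear forms.

Set $\eta=0$ in \eqref{sy1} and reduce modulo $\alpha$ and $\beta$. The term $\tau_c\pi^c$ gives every linear form on $\Pi_\zeta$. On its kernel, $\tau_c\Gamma^c$ gives the span just described. So
\begin{equation}\label{rk1}
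\text{the symbols \eqref{sy1} have rank $n_e-e$ on the subspace $\eta=0$.}
\end{equation}
If $e=0$, this contradicts \eqref{upper}. From now on $e>0$, and hence $s\geq3$.

\medskip
\emph{Step 3: relations from the degeneracy $e>0$.}
We compute $\delta\Gamma^c$ modulo $\Omega_0$. Only derivatives of $\tau$ and $\eta$ contribute. By \eqref{dX},
\begin{align*}
\delta\bigl(\Lambda(E^c)\bigr)&\equiv-2\,\theta^d(E^c)\,Y\tau_d,\\
\delta\bigl(-2\theta^c([X,Y])\bigr)&\equiv2\,\theta^c(E^d)\,Y\tau_d+2Y\eta^c.
\end{align*}
By \eqref{sym}, the terms in $\tau$ cancel, and $\delta\Gamma^c\equiv2Y\eta^c$. Note also that $\delta\G_0\subset\Omega_0$.

Consequently, each polynomial $G$ over $\G_0$ that vanishes at $\bar\Gamma=(\bar\Gamma^j)_j$ gives a relation of weight $1$, with symbol
\begin{equation}\label{sy2}
2\,\mathrm dG_{\bar\Gamma}\bigl((\beta\bar\eta^j)_j\bigr).
\end{equation}
These symbols involve only $\eta$. If $\varrho'$ is their rank, \eqref{rk1} gives
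\begin{equation}\label{lower}
\varrho\geq n_e-e+\varrho'.
\end{equation}

To estimate $\varrho'$, take a second set of indeterminates $\zeta'$ and extend scalars to $\G(\zeta,\zeta')$. All the symbols \eqref{sy2} vanish at $\bar\eta$ if and only if there is a derivation $D$ of $\G_0(\zeta,\zeta')(\bar\Gamma)$ over $\G_0(\zeta,\zeta')$, with values in $\G(\zeta,\zeta')$, such that
\begin{equation}\label{der}
D\bar\Gamma^j=\beta\bar\eta^j\qquad\text{for all }j.
\end{equation}
Let $\mathcal T$ be the space of tensors $T\in\operatorname{Sym}^3\Pi_{\zeta'}$ whose contractions $\bar\Gamma^j\lrcorner\,T$ all vanish. It is defined over $\G(\zeta')$ and has dimension $e$.

\medskip
\emph{Step 4: case I.}
Choose a minimal subfamily, say $\bar\Gamma^1,\dots,\bar\Gamma^p$, whose products with linear forms span the same cubics on $\Pi_{\zeta'}$ as those of the whole family. Each member raises the dimension of the span, so $p\leq\binom s3-e$. There is a nonzero $T\in\mathcal T$ defined over $\G_0(\zeta')(\bar\Gamma^1,\dots,\bar\Gamma^p)$.

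We claim that $(\alpha\beta)\lrcorner\,T\neq0$. Otherwise, since $T$ does not depend on $\zeta$, we may specialize to $\zeta=v^\mu\sigma_\mu$. Then $T$ is annihilated by all the quadrics $\gamma(v,x)\,\kappa(v,x)$. These span all quadrics because $J\neq0$, and so $T=0$.

Suppose that \eqref{der} holds with $\bar\eta^j=\alpha\bar\varphi^j$ and $\bar\varphi^1=\dots=\bar\varphi^p=0$. Then $DT=0$. Applying $D$ to $\bar\Gamma^j\lrcorner\,T=0$ gives $\bar\varphi^j=0$ for all $j$. Hence $\varrho'\geq m-1-p$, and \eqref{lower} gives
\[
\varrho\geq n_e-\binom s3+m-1=s^2+s+m-1>n_u .
\]
This contradicts \eqref{upper}.

\medskip
\emph{Step 5: case G.}
Write $\bar\Gamma^j=\Gamma^j_*+\beta L^j$, where $L^j$ is a linear form and $\Gamma_*^j$ does not contain $x^1$. This is possible, in a unique way, because $\beta$ is a generic linear form. Let $\G_1:=\G_0(\zeta,\zeta')(\Gamma_*)$. The derivations in \eqref{der} are exactly those of $\G_1(L)$ over $\G_1$, with $\bar\eta=DL$. Therefore
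\[
\varrho'=s(m-1)-t,\qquad t:=\operatorname{trdeg}_{\G_1}\G_1(L).
\]

Let $T$ be a combination of a basis of $\mathcal T$ whose coefficients are $e$ new indeterminates. Then $\G_1(L,T)$ has transcendence degree at least $t+e$ over $\G_1$.

Now adjoin $T$ first and $L$ afterwards. Let $r$ be the rank of $\beta\lrcorner\,T$. Since $T$ does not depend on $\zeta$, this is the largest rank of a contraction of $T$. So $1\leq r\leq s-2$ and $T\in\mathcal D_r$, and $\G_1(T)$ has transcendence degree at most $\dim\mathcal D_r$. Over $\G_1(T)$, each equation
\[
\Gamma_*^j\lrcorner\,T+L^j\lrcorner\,(\beta\lrcorner\,T)=0
\]
imposes $r$ independent affine conditions on $L^j$. Thus
\[
t+e\leq\dim\mathcal D_r+(m-1)(s-r).
\]
By Lemma \ref{hess}, it follows that $\varrho'\geq e-r(N/s-m)$. Then \eqref{lower} gives
\[
\varrho-n_u\geq N-sm-r\left(\frac Ns-m\right)=(s-r)\left(\frac Ns-m\right)>0,
\]
which again contradicts \eqref{upper}.
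\end{proof}

\subsection{The non-existence theorem}

\begin{theorem}\label{no}
Fix a smooth $W$, and suppose that $m<N$ (resp.\ $sm<N$). For a generic smooth pair $(\HH,h)$, every smooth positive integrable solution (resp.\ every smooth positive solution) satisfies $\hat W_0^\sharp=W_0^\circ$. Moreover, such a solution can exist only if $S$ is positive-definite on $W_0^\circ$.
\end{theorem}

\begin{proof}
Let $\Phi$ be the product of the $\Phi_c$ of Proposition \ref{elim}, with denominators cleared, and let $k$ be its order. Substitute for the $g^{ij}$ polynomials of degree $k$ with indeterminate coefficients, and for $h$ such a polynomial multiplied by $(q^1)^2$. The derivatives of order at most $k$ are related to these coefficients by an invertible linear map over $\kk$. So $\Phi$ does not vanish on all data with $\mathrm dh(0)=0$. Some Taylor coefficient of $\Phi(g^{ij},h)$ is therefore a nonzero polynomial in a finite jet of such data. Assume that this polynomial does not vanish at our pair.

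The Taylor series of a positive solution is a solution in $\kk$ with $J\neq0$. By Proposition \ref{elim}, every $\pi^c$ has zero Taylor series. Let $\hat S$ be the Hessian of $\hat h$ at $0$. Then $0=\mathrm d\pi^c(0)=\hat S(E^c(0),\cdot)$, so $E^c(0)=0$ and $\xi^c(0)=0$. This says that $\hat W_0^\sharp=W_0^\circ$.

After a constant change of frame, the $Y_\mu(0)$ are orthonormal, and then $X_\mu=\kappa_{\mu\nu}Y_\nu$ at $0$. Differentiating $\cP=0$ gives $S(Y_\mu,X_\nu)=\hat S(X_\mu,X_\nu)$. So the symmetric matrix $S(Y_\mu,Y_\nu)$ is the product of the positive-definite matrices $\hat S(X_\mu,X_\nu)$ and $\kappa(0)^{-1}$. Its eigenvalues are therefore positive.
\end{proof}

\section{Combining existence and non-existence}\label{sec5}

\subsection{Actuators acting on coordinates}

Suppose that $W$ is spanned by differentials $\mathrm dy^1,\dots,\mathrm dy^m$, with $y(0)=0$, as happens for actuated joints. If $S$ is positive-definite on $W_0^\circ$, then $\hat\HH=\HH$ and $\hat h=h+\varpi|y|^2$ form a positive integrable solution for large $\varpi$. Together with Theorems \ref{yes} and \ref{no}, this gives a complete generic answer.

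\begin{theorem}
Let $W$ be spanned by the differentials of $m$ analytic functions. A generic analytic pair $(\HH,h)$ has
\begin{itemize}
\item a positive integrable solution if and only if $m\geq N$ or $S$ is positive-definite on $W_0^\circ$;
\item a positive solution if and only if $sm\geq N$ or $S$ is positive-definite on $W_0^\circ$.
\end{itemize}
\end{theorem}

\begin{remark}
Special systems may have positive solutions below the thresholds, as controllable linear systems do. The solutions of Section \S\ref{sec3} are convergent series, and we do not claim that the kinetic equation can be integrated by quadratures. We do not know whether Theorem \ref{yes} holds for smooth data.
\end{remark}

\subsection{The planar inverted pendulum with five links}

Consider five massless bars of unit length, with unit masses at their ends, under unit gravity. In terms of the angles $\psi_i$ from the upward vertical,
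\[
g_{ij}=(6-\max\{i,j\})\cos(\psi_i-\psi_j),\qquad h=\sum_{i=1}^5(6-i)\cos\psi_i .
\]
Let $W$ be spanned by $\mathrm d\psi_2$ and $\mathrm d\psi_4$, so that $s=3$, $m=2$ and $N=6$. We check the hypotheses of Theorem \ref{crit}.

\begin{enumerate}
\item We have $6m=s(s+1)$.
\item Here $S=-\operatorname{diag}(5,4,3,2,1)$. The matrix $g^{-1}(0)$ is tridiagonal, with diagonal $(1,2,2,2,2)$ and adjacent entries $-1$. So $A$ is spanned by $(-1,2,-1,0,0)$ and $(0,0,-1,2,-1)$. The form $S$ pairs these vectors with $\partial_1,\partial_3,\partial_5$ to give $(5,3,0)$ and $(0,3,1)$. The coupling rank is $2=s-1$.
\item Since $g^{-1}S$ is self-adjoint, the system is linearly controllable unless $W_0^\circ$ contains an eigenvector. For $v=(v_1,0,v_3,0,v_5)$,
\[
-g^{-1}Sv=(5v_1,\ -5v_1-3v_3,\ 6v_3,\ -3v_3-v_5,\ 2v_5).
\]
An eigenvector would have $5v_1=-3v_3=v_5\neq0$, and its eigenvalue would equal both $5$ and $6$. So there is none.
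\end{enumerate}

Thus the upright position can be stabilized by energy shaping with two actuators, and the same holds for all nearby analytic pairs $(\HH,h)$ with this equilibrium. As $S$ is negative-definite, Theorem \ref{no} adds two facts about a generic nearby pair. None of its positive solutions is integrable, and it has no positive solution if either actuator is removed.

\end{document}
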